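# Convex Classifiers Split a Gaussian Sample by Themselves: The Information in a Projection Plot

Claude

*Autonomous unpublished manuscript*

A linear classifier trained on two high-dimensional samples is often judged by projecting the same samples onto its normal vector. The direction-projection-permutation (DiProPerm) test is built on this overfitted plot. We determine how much evidence the fit contains when the populations are Gaussian with a common covariance. For any convex loss and convex penalty with a unique nonzero primal and dual solution, the finite-sample likelihood of the fit has the form of a sample-splitting likelihood, multiplied by a quadratic polynomial. The training fraction $\kappa$ is the squared cosine between the dual weights and the centered labels. Under a symmetry or smoothness condition, and convergence of two scalar summaries, this gives the exact power envelope against dense local mean shifts. Now suppose the samples have equal sizes, the covariance is spherical, the penalty is a ridge penalty, and the dimension grows at least proportionally to the sample size. Then the plot, together with its dual weights, retains the fraction $\kappa(2-\kappa)$ of the information in the data. For convex margin losses, including those of distance weighted discrimination (DWD) and the support vector machine, the limiting fraction is at least $(2\pi-1)/\pi^2\approx0.535$, and this constant is sharp over the class. No single-split hold-out projection test retains more than $1/2$. A corrected mean difference statistic attains the envelope, as does its permutation test for the DWD and logistic losses.

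**Key Words:** Cochran's theorem; Data piling; Distance weighted discrimination; Permutation test; Power envelope; Sample splitting.

## 1. INTRODUCTION

When there are many variables, a linear classifier can separate two samples drawn from the same population. Wei, Lee, Wichers, and Marron (2016) proposed DiProPerm to decide whether an observed separation is real. The test trains a classifier, projects the training data onto its direction, and calibrates a univariate statistic by retraining on permuted labels.

Two arguments for the method concern information. One is that using every observation twice should beat holding some out. The other is that distance weighted discrimination (DWD) should beat the support vector machine (SVM), whose projections pile up on a few values. Wei et al. supported these arguments numerically. Their theory treats the centroid direction with fixed sample sizes, because the DWD and SVM directions have no closed form.

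This article measures the information in the plot directly, and no closed form is needed. The simplest case of our result is an analog of Cochran's theorem. Suppose both populations are $N(\mu,\sigma^2I_d)$ and the penalty depends only on the length of the coefficient vector. Let MD be the difference between the two projected sample means. For every convex classifier that is regular in the sense of Section 2.1,

$$
\frac{mn}{m+n}\|\bar X-\bar Y\|^2=\frac{mn}{m+n}\,\mathrm{MD}^2+\sigma^2(1-\kappa)W. \tag{1}
$$

Here $\kappa$ is computed from the dual weights. Given the entire fit, $W$ is a mixture of $\chi^2_{d-1}$ and $\chi^2_{d+1}$. Thus, orthogonally to its own direction, the classifier leaves a fraction $1-\kappa$ of the sample essentially unused.

We prove a version of (1) for arbitrary common covariances and convex penalties. We then use it to find the best test based on the plot and to compare that test with hold-out tests.

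### 1.1 The Setup

Let $X_1,\dots,X_m\sim N(\mu_1,\Sigma)$ and $Y_1,\dots,Y_n\sim N(\mu_2,\Sigma)$ be independent, where $d\ge2$ and $\Sigma$ is positive definite. We test

$$
H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .
$$

Put $N=m+n$ and label the observations by $y_i=\pm1$. Let $Z$ be the $N\times d$ data matrix centered at the pooled mean. Its columns lie in $V=\{u\in\mathbb R^N:\sum u_i=0\}$. Let $c\in V$ be the centered label vector, scaled to unit length, and set

$$
D=\Sigma^{-1/2}Z^\top c=\sqrt{mn/N}\,\Sigma^{-1/2}(\bar X-\bar Y),\qquad
\theta=\sqrt{mn/N}\,\Sigma^{-1/2}(\mu_1-\mu_2).
$$

Then $D\sim N(\theta,I_d)$, and the likelihood ratio of $Z$ is $\exp(\theta\cdot D-\|\theta\|^2/2)$. Matrix norms are operator norms unless marked $F$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 1.2 Related Work

Power theory for classifier-based tests has mostly relied on sample splitting. Ghosh and Biswas (2016) project held-out observations onto a DWD or SVM direction. Kim, Ramdas, Singh, and Wasserman (2021) obtained the local power of the held-out accuracy of linear discriminant rules. Kim and Ramdas (2024) showed that splitting costs the centroid statistic a factor $\sqrt2$ in noncentrality. Proposition 1 below is a simple converse to that calculation. Gerber, Han, and Polyanskiy (2023) established minimax rates for held-out classifiers.

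First-order limits of margin classifiers are known when $d$ is proportional to $N$; see Huang and Yang (2019) and Mai and Liao (2019). Louart (2026) proved a central limit theorem for fixed linear functionals of smooth regularized estimators. These results do not give the likelihood of a fit or a power envelope. Our Lemma C.2 is a first-order limit of this standard kind, proved by the method of Gordon (1988) and Thrampoulidis, Oymak, and Hassibi (2015).

The proof of Theorem 1 changes variables through randomly perturbed optimality conditions, a device used in selective inference by Tian Harris et al. (2016). It is also close to the Kac–Rice calculations of Maillard, Ben Arous, and Biroli (2020) and Asgari, Montanari, and Saeed (2025). Those authors evaluate an expected determinant on the exponential scale. We use only the fact that it is a nonnegative quadratic in the unused part of the mean difference. The notion of information left over after selection comes from Fithian, Sun, and Taylor (2014).

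### 1.3 Overview

Section 2 describes the classifiers and the corrected statistic. Section 3 gives the finite-sample decomposition and the power envelope. Section 4 compares in-sample and hold-out tests, and Section 5 treats data piling. Proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Direction

A *convex classifier* minimizes $L(Z\beta)+R(\beta)$. Here $L$ and $R$ are closed proper convex functions on $V$ and $\mathbb R^d$, which may depend on the labels but not on $Z$. A *fit* is a solution $F=(\beta,u,a,r)$ of the optimality conditions

$$
u=Z\beta,\qquad r=Z^\top a,\qquad -a\in\partial L(u),\qquad r\in\partial R(\beta). \tag{2}
$$

The entries of $a\in V$ are the signed dual weights. The classifier is *regular* if, almost surely, there is exactly one fit and it has $\beta\ne0$ and $a\ne0$.

A *margin loss* is a convex nonincreasing function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at zero with $\ell'(0)<0$. The corresponding *margin classifier* has

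$$
L(u)=\min_{b\in\mathbb R}\sum_{i=1}^N\ell\{y_i(u_i+b)\},\qquad R(\beta)=\tfrac12\lambda N\|\beta\|^2,\quad\lambda>0. \tag{3}
$$

The SVM uses $\ell(t)=(1-t)_+$, and logistic regression uses $\log(1+e^{-t})$. The penalized form of DWD uses $1-t$ for $t\le1/2$ and $1/(4t)$ for $t>1/2$ (Marron, Todd, and Ahn 2007; Wang and Zou 2018). Every margin classifier is regular when $m=n$ (Lemma C.1).

### 2.2 Projection and Univariate Statistic

The *plot* is the labeled vector of projections $Z\beta/\|\beta\|$. The *weighted plot* also records $a/\|a\|$. For a differentiable margin loss the two are equivalent, because solving (3) on the projected data recovers $a$. For the SVM, the weights of the piled points must be taken from the solver.

Define

$$
\kappa=\frac{(c\cdot a)^2}{\|a\|^2}.
$$

For a margin classifier with $m=n$, the quantity $N\kappa=(\sum|a_i|)^2/\sum a_i^2$ is the usual effective sample size of the weights. The corrected mean difference statistic is

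$$
T=\frac{1}{\sqrt{2d}}\left(\frac{mn}{N}\,\frac{\mathrm{MD}^2}{\hat\sigma^2}-\kappa d\right),\qquad
\hat\sigma^2=\frac{\|Z\|_F^2}{(N-1)d}. \tag{4}
$$

We write $T_\sigma$ for the same statistic with a known $\sigma$ in place of $\hat\sigma$.

### 2.3 Permutation

The DiProPerm test based on $T$ refits the classifier and recomputes both MD and $\kappa$ for every relabeling. It rejects when at most a fraction $\alpha$ of the resulting statistics are as large as the observed one. It has level $\alpha$ whenever the two populations coincide.

## 3. THEORETICAL PROPERTIES OF THE FIT

### 3.1 Finite Samples

Let $w=\Sigma^{1/2}\beta$, $\omega=w/\|w\|$, and $\Pi=I-\omega\omega^\top$. Define

$$
M=\frac{c\cdot u}{\|w\|}=\omega\cdot D,\qquad
D_0=M\omega+\frac{c\cdot a}{\|a\|^2}\,\Pi\Sigma^{-1/2}r .
$$

For given $\Sigma$, both are functions of the fit. Two special situations will be used.

- **(C1)** $\Sigma=\sigma^2I$, and $R(\beta)$ depends only on $\|\beta\|$.
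- **(C2)** $L$ has a $B$-Lipschitz gradient, and $R$ is $\Lambda$-strongly convex.

**Theorem 1.** *For every regular convex classifier there is a nonnegative polynomial $q_F$ on $\omega^\perp$, of degree at most two and not depending on $\theta$, with the following property. Given $F$, the vector $D$ is distributed as*

$$
D_0+\sqrt{1-\kappa}\;g, \tag{5}
$$

*where $g\in\omega^\perp$ has density proportional to*

$$
q_F(g)\exp\{-\tfrac12\|g-\sqrt{1-\kappa}\,\Pi\theta\|^2\}.
$$

*Let $\varepsilon_F$ be the total variation distance, at $\theta=0$, between this law and the standard Gaussian law on $\omega^\perp$.*

*(a) Under (C1), $D_0=M\omega$ and $\varepsilon_F\le(2d-2)^{-1/2}$. At $\theta=0$, $\|g\|^2$ is a mixture of $\chi^2_{d-1}$ and $\chi^2_{d+1}$.*

*(b) Under (C2), $\varepsilon_F\le(B\|\Sigma\|/\Lambda)^{1/2}$.*

Part (a) is identity (1).

**Corollary 1.** *The fit of a regular convex classifier has likelihood ratio*

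$$
\exp\left\{\theta\cdot D_0-\frac\kappa2\|\theta\|^2-\frac{1-\kappa}{2}(\omega\cdot\theta)^2\right\}\tilde q_F(\theta), \tag{6}
$$

*where $\tilde q_F$ is a nonnegative polynomial of degree at most two with $\tilde q_F(0)=1$. Its Fisher information matrix satisfies*

$$
|\operatorname{tr}J(\theta)-d\,E_\theta\kappa|\le2 .
$$

The full data have Fisher information $I_d$, so the fit holds the share $E_\theta\kappa$ of the trace, to within $2/d$.

To interpret (6), consider an actual split with training fraction $\kappa$. One observes $D_1\sim N(\sqrt\kappa\,\theta,I)$, chooses $\omega$, and observes one held-out projection $M_2\sim N(\sqrt{1-\kappa}\,\omega\cdot\theta,1)$. The likelihood ratio of that experiment is exactly the exponential in (6), with $D_0=\sqrt\kappa D_1+\sqrt{1-\kappa}M_2\omega$.

### 3.2 Local Alternatives

We describe dense local alternatives by

$$
\theta\sim N(0,\Omega),\qquad \|\Omega\|\to0,\qquad \tfrac12\operatorname{tr}\Omega^2\to\tau^2\in(0,\infty). \tag{7}
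$$

This forces $d\to\infty$ but does not restrict $N$. The best limiting power available from $Z$ is $\Phi(\tau-z_\alpha)$. We say that a summary of the data *retains the fraction $e$ of the information* if the best limiting power available from it is $\Phi(\tau\sqrt e-z_\alpha)$.

The quantity $\omega\cdot\theta$ is the noncentrality that the $z$-test would have if an independent sample of the same size were projected onto the fitted direction.

**Theorem 2.** *Consider regular convex classifiers that satisfy (C1), or satisfy (C2) with $B\|\Sigma\|/\Lambda\to0$. Suppose that, under (7), $\kappa\to\kappa_0>0$ and $(\omega\cdot\theta)^2\to\Delta^2$ in probability, for constants $\kappa_0$ and $\Delta$. Among tests of asymptotic level $\alpha$ that are functions of the fit, the largest limiting power is $\Phi(\tau_F-z_\alpha)$, where*

$$
\tau_F^2=\kappa_0^2\tau^2+(1-\kappa_0)\Delta^2. \tag{8}
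$$

*Moreover, $\Delta^2\le2\kappa_0\tau^2$, and therefore*

$$
\tau_F^2\ge(1-\kappa_0/2)\Delta^2\ge\Delta^2/2 .
$$

The two terms in (8) come from the implicit training and hold-out samples. In squared noncentrality, the fit is worth at least half as much as a projection of entirely new data. The test attaining (8) may use $\Sigma$, $\Omega$, and the direction itself.

*Remark 1.* Suppose that $m=n$, that $d/N\to\gamma\in(0,\infty)$, and that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Take a margin classifier with fixed $\lambda$ and a fixed loss whose derivative is bounded and Lipschitz, such as DWD. Then every subsequence has a further subsequence on which the hypotheses of Theorem 2 hold. This is proved after Lemma C.4.

## 4. COMPARISON WITH HOLD-OUT TESTS

A *hold-out projection test* divides each sample into two parts, independently of the observed values. It computes a direction from the first parts by any location-invariant rule, convex or not. It then applies to the projected second parts a test that has level $\alpha$ for every value of the training data. Averaging such a test function over random splits does not change its power, so the procedure of Ghosh and Biswas is included.

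**Proposition 1.** *Under (7), the limit superior of the power of any hold-out projection test is at most $\Phi(\tau/\sqrt2-z_\alpha)$.*

So these tests retain at most half of the information. In the spherical model, every margin classifier does better in sample.

**Theorem 3.** *Let $m=n\to\infty$, $\Sigma=\sigma^2I$ with $\sigma$ fixed, and $d/N\to\gamma\in(0,\infty]$. Consider nonrandom alternatives with $\|\theta\|^2/\sqrt{2d}\to\tau\in(0,\infty)$. Fix a margin loss and $\lambda>0$; if $\gamma=\infty$, then $\lambda$ may vary arbitrarily.*

*(a) Under the null and these alternatives, $\kappa$ converges in probability to a constant $\kappa_0\ge1/\pi$. If $\gamma=\infty$, then $\kappa_0=1$. The infimum of $\kappa_0$ over $(\ell,\lambda,\gamma)$ is $1/\pi$.*

*(b) The weighted plot retains exactly the fraction*

$$
\kappa_0(2-\kappa_0)\ \ge\ \frac{2\pi-1}{\pi^2}\ >\ \frac12
$$

*of the information. The corresponding power is attained by rejecting when $T_\sigma$, or $T$, exceeds $z_\alpha\sqrt{\kappa(2-\kappa)}$.*

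*(c) The DiProPerm test based on $T$ attains the same limiting power if $\ell'$ is bounded and Lipschitz, or if $\gamma=\infty$.*

For the alternatives of Theorem 3, Proposition 1 bounds the power of every rotation- and location-invariant hold-out test. For other hold-out tests it bounds the power averaged over the direction of $\theta$. Hence the least informative margin classifier, used in sample with the statistic (4), beats the best classifier used with the best single split.

## 5. AN EXAMPLE: DATA PILING

Take $\Sigma$ and the alternatives as in Theorem 3, with $1<\gamma<\infty$. The maximal data piling direction (Ahn and Marron 2010) minimizes $\|\beta\|^2$ subject to $Z\beta=c$. It is a regular convex classifier, though not a margin classifier. Its plot consists of two points and is equivalent to $M$.

Here $M^2$ is the squared distance from $D$ to the span of the $N-2$ standardized within-class contrasts. Under $H_0$, therefore, $M^2\sim\chi^2_{d-N+2}$ is independent of $\|D\|^2-M^2\sim\chi^2_{N-2}$. The last step in the proof of Theorem 2 shows that the plot alone retains the fraction $1-1/\gamma$. Identity (1) gives $\kappa\to1-1/\gamma$, so the weighted plot retains $1-1/\gamma^2$. Piling loses information by hiding the dual weights.

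In very high dimensions this loss disappears for margin classifiers, the SVM included. The proof of Theorem 3 gives $(1-\kappa)d=O_P(N)$ when $\gamma=\infty$. If $N^2/d\to0$, the random part of the correction in (4) is negligible, and MD alone retains all of the information.

## 6. SUMMARY

A regular convex classifier fitted to Gaussian samples behaves, in likelihood, like a sample split whose training fraction can be read from its dual weights. For spherical data and margin classifiers, this yields an optimal DiProPerm statistic and a sharp bound that favors in-sample projection over every single split.

The results assume a common covariance, so they do not address the scale alternatives of Wei et al. The envelope covers a permutation test when that test is asymptotically equivalent to a function of the fit. We have not computed the individual efficiencies of the uncorrected MD, $t$, and area-under-the-curve statistics for finite $\gamma$. Proposition 1 does not cover cross-fitted statistics.

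## APPENDIX A: FINITE-SAMPLE THEORY

Replacing $R(\beta)$ by $R(\Sigma^{-1/2}w)$ reduces Theorem 1 to the case $\Sigma=I$. Under (C2), the new penalty is $\Lambda/\|\Sigma\|$-strongly convex, and we put $\eta^2=B\|\Sigma\|/\Lambda$. Write $G=Z\Sigma^{-1/2}$. Until stated otherwise, $\theta=0$, so $G$ is a standard Gaussian linear map from $\mathbb R^d$ to $V$.

For $\zeta=(\zeta_1,\zeta_2)\in V\times\mathbb R^d$, a *$\zeta$-fit* is a solution of

$$
Gw-u=\zeta_1,\qquad G^\top a-r=\zeta_2,\qquad -a\in\partial L(u),\qquad r\in\partial R(w).
$$

The proof of Theorem 1 uses two lemmas.

**Lemma A.1.** *The set of $\zeta$-fits is convex. If there is exactly one fit, then $\zeta$-fits exist for all small $\zeta$ and converge to it as $\zeta\to0$.*

*Proof.* Let $L^*$ be the conjugate of $L$. The conditions say that $(-\zeta_2,\zeta_1)\in\mathcal T(w,a)$, where

$$
\mathcal T(w,a)=\big(\partial R(w)-G^\top a,\ Gw-\partial L^*(-a)\big).
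$$

The pair $(u,r)$ is then an affine function of $(w,a)$. The operator $\mathcal T$ is a subdifferential plus a skew linear map, so $\mathcal T$ and $\mathcal T^{-1}$ are maximal monotone.

A maximal monotone operator has a closed graph and convex values. It is locally bounded in the interior of its domain, and its values at other points of its domain are unbounded (Rockafellar and Wets 1998, chap. 12). If $\mathcal T^{-1}(0)$ is a single point, zero is therefore interior to the domain, and the claim follows. □

**Lemma A.2.** *Let $\zeta\sim N(0,\epsilon^2I)$ be independent of $G$. Almost surely there is at most one $\zeta$-fit $F_\epsilon$. On the event that it exists with $w\ne0$, $a\ne0$, and $\kappa<1$, let $e$ be the unit vector along $c-(c\cdot a)a/\|a\|^2$, and put $g=\Pi G^\top e$.*

*Given $F_\epsilon$, the density of $g$ relative to the standard Gaussian law on $\omega^\perp$ is a polynomial of degree at most two. Under (C2), its logarithm is $2\eta$-Lipschitz.*

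*Proof.* Let $P$ and $Q$ be the proximal maps of $L$ and $R$. The quadruples satisfying the two subgradient conditions are parameterized bijectively by $\xi=(\xi_1,\xi_2)\in V\times\mathbb R^d$ through

$$
u=P(\xi_1),\quad a=u-\xi_1,\quad w=Q(\xi_2),\quad r=\xi_2-w .
$$

For fixed $G$, the map $\Psi_G(\xi)=(Gw-u,\ G^\top a-r)$ is Lipschitz. The area formula (Evans and Gariepy 1992, sec. 3.3) states that, for measurable $h\ge0$,

$$
\int h(\xi)\,|\det\Psi_G'(\xi)|\,d\xi=\int\sum_{\xi:\Psi_G(\xi)=\zeta}h(\xi)\,d\zeta .
$$

Almost every fiber is thus countable. By convexity it has at most one point. On the event that $F_\epsilon$ exists, the pair $(G,\xi)$ consequently has density proportional to

$$
\exp\{-\|G\|_F^2/2\}\,\exp\{-\|\Psi_G(\xi)\|^2/(2\epsilon^2)\}\,|\det\Psi_G'(\xi)| . \tag{A.1}
$$

Fix $\xi$ and decompose $G=G_0+eg^\top$, an orthogonal decomposition for the Frobenius inner product. Since $g\perp w$ and $e\perp a$, the middle factor in (A.1) does not involve $g$. Given $(\xi,G_0)$, the density of $g$ relative to the Gaussian law is therefore proportional to the determinant.

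For almost every $\xi$, the derivatives $P'$ and $Q'$ exist and are symmetric, with eigenvalues in $[0,1]$. When both are invertible, put $H_1=P'^{-1}-I\succeq0$ and $H_2=Q'^{-1}-I\succeq0$. Then

$$
|\det\Psi_G'|=\det\begin{pmatrix}P'&-GQ'\\G^\top(I-P')&I-Q'\end{pmatrix}
=\det P'\,\det Q'\,\det H,\qquad H=H_2+G^\top H_1G .
$$

By the Cauchy–Binet formula, $\det H$ is the sum of the squared $d\times d$ minors of the matrix formed by stacking $H_1^{1/2}G$ on $H_2^{1/2}$. Each minor is affine in $g$, because $g$ enters through a rank-one term with a fixed left factor. The determinant is thus a nonnegative quadratic in $g$.

Under (C2) we have $H_1\preceq BI$ and $H_2\succeq(\Lambda/\|\Sigma\|)I$. The derivative of $\log\det H$ in $g$ along a unit vector $v$ is $2e^\top H_1GH^{-1}v$. Its absolute value is at most

$$
2\|H_1^{1/2}\|\,\|H_1^{1/2}GH^{-1/2}\|\,\|H^{-1/2}\|\le2\eta .
$$

Singular $P'$ and $Q'$ are limits of invertible matrices satisfying the same bounds. Finally, being a nonnegative quadratic and satisfying $q(g)\le e^{2\eta\|g-g'\|}q(g')$ are both preserved by limits and by averaging over $G_0$. □

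*Proof of Theorem 1.* Let $\mathcal Q$ be the compact convex set of nonnegative polynomials on $\mathbb R^d$ of degree at most two with standard Gaussian mean one. Under (C2), include the preceding Lipschitz inequality in its definition.

Add an independent $N(0,1)$ multiple of $\omega$ to the vector in Lemma A.2, and call the result $g_\epsilon$. Off the event in that lemma, let $g_\epsilon$ be an independent standard Gaussian vector. Given $F_\epsilon$, it then has a relative density $q_\epsilon\in\mathcal Q$.

By regularity and Lemma A.1, $F_\epsilon\to F$ in probability as $\epsilon\to0$. Substituting $c=(c\cdot a)a/\|a\|^2+\sqrt{1-\kappa}\,e$ in $\Pi D=\Pi G^\top c$ gives

$$
D=D_0(F_\epsilon)+\sqrt{1-\kappa(F_\epsilon)}\;\Pi(F_\epsilon)g_\epsilon+o_P(1).
$$

Take a subsequential weak limit $(F,D,q,g)$ of $(F_\epsilon,D,q_\epsilon,g_\epsilon)$. In the limit, $D=D_0+\sqrt{1-\kappa}\,\Pi g$. Also, given $(F,q)$, the vector $g$ has relative density $q$, because Gaussian integrals of a bounded function against $q$ are continuous in $q$. Averaging $q$ given $F$ and integrating out the coordinate along $\omega$ produces $q_F$. This proves (5) at $\theta=0$. Tilting by $\exp(\theta\cdot D)$ gives the general case.

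Under (C1), the subgradient $r$ is parallel to $\beta$, so $D_0=M\omega$. At $\theta=0$, the conditional law of $D$ is invariant under rotations fixing $\omega$. Averaging $q_F$ over these rotations gives

$$
q_F(g)=1-p+p\|g\|^2/(d-1)\quad\text{for some }p=p(F)\in[0,1].
$$

This is the stated chi-squared mixture, and

$$
\varepsilon_F\le\tfrac12E|\chi^2_{d-1}/(d-1)-1|\le(2d-2)^{-1/2}.
$$

Under (C2), take expectations under the standard Gaussian law. The Hellinger bound on total variation and the Poincaré inequality give

$$
\varepsilon_F^2\le1-(E\sqrt{q_F})^2=\operatorname{var}\sqrt{q_F}\le\tfrac14E\big(q_F\|\nabla\log q_F\|^2\big)\le\eta^2. \qquad\square
$$

*Proof of Corollary 1.* The likelihood ratio of $F$ is $E_0\{\exp(\theta\cdot D-\|\theta\|^2/2)\mid F\}$. Insert (5) and complete the square. This gives (6), where $\tilde q_F(\theta)$ is the mean of $q_F$ under $N(\sqrt{1-\kappa}\,\Pi\theta,\Pi)$.

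The score of $F$ is $E_\theta(D-\theta\mid F)$. Hence

$$
\operatorname{tr}J=d-E_\theta\{(1-\kappa)\operatorname{tr}\operatorname{cov}_\theta(g\mid F)\}.
$$

After a translation, $g$ has relative density $q_0+2q_1\cdot g+g^\top q_2g$. Nonnegativity and normalization give $q_2\succeq0$, $q_0+\operatorname{tr}q_2=1$, and $\|q_1\|^2\le q_0\operatorname{tr}q_2\le1/4$. The trace of the covariance is $d-1+2\operatorname{tr}q_2-4\|q_1\|^2$, which lies in $[d-2,d+1]$. □

## APPENDIX B: LOCAL ASYMPTOTICS

*Proof of Theorem 2.* Under (7), $D\sim N(0,I+\Omega)$, and the rest of $Z$ has its null law. Under $H_0$, the log likelihood ratio is therefore

$$
S-\tau^2/2+o_P(1),\qquad S=\tfrac12(D^\top\Omega D-\operatorname{tr}\Omega)\Rightarrow N(0,\tau^2).
$$

The null and alternative laws are thus mutually contiguous. Given $Z$, the vector $\theta$ has mean $\Omega(I+\Omega)^{-1}D$ and covariance at most $\Omega$. It follows that $\omega\cdot\theta=\omega\cdot\Omega D+o_P(1)$. The convergence hypothesis is consequently equivalent to

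$$
\kappa\to\kappa_0,\qquad(\omega\cdot\Omega D)^2\to\Delta^2\qquad\text{in probability under }H_0. \tag{B.1}
$$

We now work under $H_0$. By Theorem 1, taking $g$ in (5) to be conditionally standard Gaussian changes the law of $(F,D)$ by $o(1)$ in total variation. We make this replacement.

Both $\|\Omega D\|^2$ and $\|\Omega g\|^2$ converge in probability to $2\tau^2$, so $\|\Omega D_0\|=O_P(1)$. The variables $g\cdot\Omega^2D_0$ and $\omega\cdot\Omega g$ have conditional mean zero and conditional variances $O_P(\|\Omega\|^2)$. Therefore

$$
\|\Omega D_0\|^2\to2\kappa_0\tau^2,\qquad\|\Pi\Omega D_0\|^2\to2\kappa_0\tau^2-\Delta^2 .
$$

In particular, $\Delta^2\le2\kappa_0\tau^2$.

Write $S=S_0+S_1$, where

$$
\begin{aligned}
S_0&=\tfrac12\{D_0^\top\Omega D_0+(1-\kappa)\operatorname{tr}(\Pi\Omega)-\operatorname{tr}\Omega\},\\
S_1&=\sqrt{1-\kappa}\;g\cdot\Pi\Omega D_0+\tfrac12(1-\kappa)\{g^\top\Omega g-\operatorname{tr}(\Pi\Omega)\}.
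\end{aligned}
$$

The term $S_0$ is a function of $F$. Given $F$, diagonalization puts $S_1$ in the form $\sum_j\{b_jg_j+\nu_j(g_j^2-1)\}$ with $\max|\nu_j|\le\|\Omega\|$. Its conditional characteristic function is

$$
\prod_j(1-2it\nu_j)^{-1/2}\exp\left\{-it\nu_j-\frac{t^2b_j^2}{2(1-2it\nu_j)}\right\}.
$$

This converges in probability to $\exp(-t^2\tau_1^2/2)$, where

$$
\tau_1^2=(1-\kappa_0)(2\kappa_0\tau^2-\Delta^2)+(1-\kappa_0)^2\tau^2=\tau^2-\tau_F^2 .
$$

Thus $Ee^{itS}=e^{-t^2\tau_1^2/2}Ee^{itS_0}+o(1)$, which proves $S_0\Rightarrow N(0,\tau_F^2)$.

Let $\varphi=\varphi(F)$ be a test of asymptotic level $\alpha$. In any subsequential weak limit of $(\varphi,S_0,S_1)$, the variable $S_1$ is independent of $(\varphi,S_0)$. By contiguity, the limiting power is

$$
E(\varphi e^{S_0+S_1-\tau^2/2})=E(\varphi e^{S_0-\tau_F^2/2})\le\Phi(\tau_F-z_\alpha).
$$

The inequality is the Neyman–Pearson lemma. Equality holds for the test $S_0>\tau_Fz_\alpha$. □

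*Proof of Proposition 1.* Condition on the split. Let $s_1$ and $s_2$ be the values of $mn/(m+n)$ for the two parts, divided by its value for the whole sample. This function is superadditive, so $s_1+s_2\le1$.

The centered training data depend on $\theta$ only through a vector $D_1\sim N(\sqrt{s_1}\,\theta,I)$. The posterior mean of $\theta$ is a centered Gaussian vector with covariance $s_1\Omega^2(I+s_1\Omega)^{-1}$. Its squared length is thus $2s_1\tau^2+o_P(1)$. The posterior covariance is at most $\Omega$. Any standardized direction $\omega$ computed from these data therefore satisfies

$$
(\omega\cdot\theta)^2\le2s_1\tau^2+o_P(1).
$$

Given $\theta$ and the training data, apply the Neyman–Pearson lemma to the held-out projections, against the null law with their pooled population mean. The conditional power is at most $\Phi(\sqrt{s_2}\,|\omega\cdot\theta|-z_\alpha)$. The result follows from $2s_1s_2\le1/2$. □

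## APPENDIX C: MARGIN CLASSIFIERS

Throughout this appendix $m=n$, so $c=y/\sqrt N$. Put $v_i=y_ia_i$. For any optimal intercept $b$, conditions (2) become

$$
v_i\in-\partial\ell\{y_i(u_i+b)\},\qquad\sum y_iv_i=0,\qquad Z^\top a=\lambda N\beta. \tag{C.1}
$$

The proof of Theorem 3 uses four lemmas.

**Lemma C.1.** *Every margin classifier is regular.*

*Proof.* A fit exists because $L$ is finite, and $\beta$ is unique by strong convexity. If $\beta=0$, then $b=0$ is optimal by symmetry. This forces $a=-\ell'(0)y$ and $Z^\top y=0$, an event of probability zero. So $\beta\ne0$, and then $a\ne0$.

Fix an optimal $b$. The weights are determined except at observations whose margins lie at one of the countably many kinks of $\ell$. Almost surely, no nonconstant affine function takes values in a given countable set at $d+2$ observations. There are thus at most $d+1$ exceptional observations, and they are affinely independent. The two linear equations in (C.1) determine their weights. □

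**Lemma C.2.** *Let $\Sigma=I$, $\theta=0$, and $d/N\to\gamma\in(0,\infty)$, with $\ell$ and $\lambda$ fixed. There is a nonnegative, nondecreasing, 1-Lipschitz function $f$ such that, for $g\sim N(0,1)$,*

$$
Ef'(g)<Ef(g)^2=\gamma,\qquad\kappa\to\frac{\{Ef(g)\}^2}{Ef(g)^2}\quad\text{in probability}.
$$

*Proof.* Put $\psi(v)=\ell^*(-v)$ and $s=\sqrt\gamma$. The function $\psi$ is infinite on $(-\infty,0)$ and finite at zero. It satisfies $\psi(v)\ge v-\ell(-1)$, and its only minimizer is $-\ell'(0)$.

*The limit problem.* Over square-integrable functions $A=A(g)$, minimize

$$
E\psi(A)+\frac{x(A)_+^2}{2\lambda},\qquad x(A)=s\|A\|_2-E(gA).
$$

On a sublevel set, $A\ge0$ and $EA$ is bounded. For large $K$ we have $E(gA)\le K\,EA+s\|A\|_2/2$, so $\|A\|_2$ is bounded as well. The functional is convex and lower semicontinuous. It therefore has a minimizer $A$, with value $J_0$.

If $x(A)\le0$, the second term has derivative zero at $A$. Then $A$ minimizes $E\psi(A)$ and is a positive constant, which contradicts $x(A)\le0$. Hence $\rho=x(A)/\lambda>0$.

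With $\nu=\rho s/\|A\|_2$, the optimality condition is

$$
\rho g-\nu A(g)\in\partial\psi\{A(g)\}. \tag{C.2}
$$

Set $f=\nu A/\rho$. Monotonicity of $\partial\psi$ shows that $f(g)$ and $g-f(g)$ are both nondecreasing. Also $Ef^2=\gamma$, and $x(A)>0$ says that $Ef^2>E(gf)=Ef'$.

*The finite problem.* Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the inner product and norm on $\mathbb R^N$ formed from averages. Put $\bar\psi(v)=N^{-1}\sum\psi(v_i)$. By (C.1), the vector $v$ minimizes

$$
\bar\psi(v)+\max_w\{N^{-1}v^\top\Gamma w-\lambda\|w\|^2/2\}
$$

subject to $\sum y_iv_i=0$. Here $\Gamma$ is the standard Gaussian matrix whose rows are the observations, centered at the population mean and multiplied by their labels.

Restrict $v$ to the compact convex set $\mathcal C$ on which also $|v|\le K$ and $\bar\psi(v)\le K$, for a large constant $K$. The function $\bar\psi$ is continuous there. With probability tending to one, restricting $w$ to a sufficiently large fixed ball changes nothing on $\mathcal C$.

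We use the following theorem (Thrampoulidis, Oymak, and Hassibi 2015, Theorem 3). Let $J_1$ be the min-max over compact sets of $v^\top\Gamma w$ plus a continuous function. Let $J_2$ be the same min-max with $v^\top\Gamma w$ replaced by $\|v\|\,h\cdot w-\|w\|\,\mathbf g\cdot v$, for independent standard Gaussian vectors $h$ and $\mathbf g$. Then $P(J_1<t)\le2P(J_2\le t)$. If the sets are convex and the added function is convex-concave, then also $P(J_1>t)\le2P(J_2\ge t)$.

With probability tending to one, the comparison objective on $\mathcal C$ is

$$
J_2(v)=\bar\psi(v)+\frac{x_N(v)_+^2}{2\lambda},\qquad x_N(v)=\frac{\|h\|}{\sqrt N}|v|-\langle\mathbf g,v\rangle .
$$

Let $v_i^*=A(g_i)$. The law of large numbers gives $J_2(v^*)\to J_0$ and $\langle y,v^*\rangle\to0$. Mix $v^*$, with weight $o_P(1)$, with the vector equal to $-\ell'(0)$ on the class of smaller total weight and zero on the other class. This restores the linear constraint and shows that $\min_{\mathcal C}J_2\le J_0+o_P(1)$.

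In the other direction, apply the subgradient inequality from (C.2) to each coordinate and complete the square in $x_N$. Uniformly on $\mathcal C$,

$$
J_2(v)\ge J_0+\nu\{|v^*||v|-\langle v^*,v\rangle\}+\frac{\{x_N(v)_+-\lambda\rho\}^2}{2\lambda}-o_P(1).
$$

Suppose that $J_2(v)$ is close to $J_0$. The squared term forces $x_N(v)$ to be close to $\lambda\rho$, so $|v|$ is bounded away from zero. The preceding term then forces the angle between $v$ and $v^*$ to be small. Since $x_N$ is positively homogeneous and $x_N(v^*)\to\lambda\rho$, the distance $|v-v^*|$ is small.

Apply the comparison theorem to $\mathcal C$ and to its compact subset on which $(\langle v,1\rangle,|v|)$ is at distance at least $\epsilon$ from $(EA,\|A\|_2)$. With probability tending to one, the original objective has a strictly larger minimum on the subset, and its minimum on $\mathcal C$ is below $J_0+1$. The constraints involving $K$ are then inactive and, by convexity, can be removed. Thus

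$$
\kappa=\frac{\langle v,1\rangle^2}{|v|^2}\to\frac{(EA)^2}{EA^2}=\frac{(Ef)^2}{Ef^2}. \qquad\square
$$

**Lemma C.3.** *If $f\ge0$ is nondecreasing and 1-Lipschitz, and $Ef'(g)\le Ef(g)^2$, then $(Ef)^2\ge Ef^2/\pi$.*

*Proof.* Constant functions are trivial. Otherwise $p=Ef'\in(0,1)$, and we choose $t$ with $P(g>t)=p$. Let $(g,g_\varrho)$ be a standard bivariate Gaussian pair with correlation $\varrho$. The Hermite expansion gives

$$
\operatorname{var}f=\int_0^1E\{f'(g)f'(g_\varrho)\}\,d\varrho .
$$

Borell's (1985) inequality states that a $[0,1]$-valued function $h$ with Gaussian mean $p$ satisfies $E\{h(g)h(g_\varrho)\}\le P(g>t,g_\varrho>t)$ for $0\le\varrho\le1$. Therefore

$$
\operatorname{var}f\le\operatorname{var}(g-t)_+=p\int_0^1P(g_\varrho>t\mid g>t)\,d\varrho . \tag{C.3}
$$

Suppose first that $t\ge0$. With $g'$ an independent standard Gaussian variable, write

$$
g_\varrho-t=\varrho(g-t)-(1-\varrho)t+\sqrt{1-\varrho^2}\,g'.
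$$

Given $g>t$, the overshoot $g-t$ has density proportional to $e^{-tx-x^2/2}$, so it decreases stochastically in $t$. The integral in (C.3) is thus at most its value at $t=0$, which is $2\operatorname{var}g_+=1-1/\pi$. Since $p\le Ef^2$, the claim follows.

Now suppose that $t<0$. The ratio of $P(g>x)$ to the Gaussian density is decreasing. Among $[0,1]$-valued functions with Gaussian mean $p$, the indicator of $(t,\infty)$ therefore minimizes the first integral below, and

$$
Ef\ge\int f'(x)P(g>x)\,dx\ge\int_t^\infty P(g>x)\,dx=E(g-t)_+ .
$$

Together with (C.3), this gives $(Ef)^2/Ef^2\ge m_1^2/m_2$, where $m_k=E\{(g-t)^k1_{g>t}\}$. The derivative of $m_1^2/m_2$ in $t$ is $2m_1(m_1^2-m_0m_2)/m_2^2$, which is nonpositive by the Cauchy–Schwarz inequality. The value at $t=0$ is $1/\pi$. □

For the next lemma, put $\tilde a=a/\sqrt N$. Let $\mathcal K=\{\|G\|\le K\sqrt N\}$, with $K$ large enough that $P_0(\mathcal K)\to1$. The letter $C$ denotes constants independent of $N$.

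**Lemma C.4.** *Assume the conditions of Remark 1. On $\mathcal K$,*

$$
\|D\|/(C\sqrt N)\le\|w\|\le C\|\tilde a\|\le C^2 .
$$

*A change $\delta G$ in the data changes the fit by at most*

$$
\|\delta w\|+\|\delta\tilde a\|\le CN^{-1/2}\big(\|\delta G\,w\|+\|\delta G^\top\tilde a\|\big). \tag{C.4}
$$

*On $\mathcal K$, exchanging the labels within $k$ pairs of observations changes $w$ and $\tilde a$ by at most $C(k/N)^{1/4}$.*

*Proof.* If $\ell'$ is $B$-Lipschitz, so is $\nabla L$. The entries of $a=-\nabla L(Gw)$ are bounded, and

$$
G^\top a=\lambda N\Sigma^{-1}w,\qquad\|a+\ell'(0)y\|\le B\|Gw\| .
$$

Since $G^\top y=\sqrt ND$, these relations give the first assertion.

For two data matrices, cocoercivity of $\nabla L$ gives $-\delta a\cdot\delta u\ge\|\delta a\|^2/B$. Substitute

$$
\delta u=(G+\delta G)\delta w+\delta G\,w,\qquad
(G+\delta G)^\top\delta a=\lambda N\Sigma^{-1}\delta w-\delta G^\top a .
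$$

The result is

$$
N(\|\delta w\|^2+\|\delta\tilde a\|^2)\le C\big(|\delta w\cdot\delta G^\top a|+|\delta a\cdot\delta G\,w|\big), \tag{C.5}
$$

which implies (C.4).

Exchanging labels amounts to exchanging rows. Then $\delta G$ is supported on $2k$ rows and has norm $O(\sqrt N)$. Because the weights are bounded, the right side of (C.5) is $O(\sqrt{kN})$. Restoring the row order changes $\tilde a$ by a further $O(\sqrt{k/N})$. □

We also use the fact that a standard Gaussian law conditioned on a convex set satisfies $\operatorname{var}U\le E\|\nabla U\|^2$ (Brascamp and Lieb 1976).

*Proof of Remark 1.* Condition (C2) holds with $\Lambda=\lambda N$. For large $K$, the convex set $\mathcal K\cap\{\|\Omega D\|\le K\}$ has null probability tending to one. On it, the functions $c\cdot\tilde a$, $\|\tilde a\|$, $\|w\|$, and $w\cdot\Omega D$ are bounded, with Lipschitz constants $O(N^{-1/2}+\|\Omega\|)$. They therefore converge in probability to constants along subsequences.

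By Lemma C.4, the limits of $\|w\|$ and $\|\tilde a\|$ are positive. So is the limit of $c\cdot\tilde a\ge\|\tilde a\|^2/\sup|\ell'|$. This gives (B.1) with $\kappa_0>0$. □

*Proof of Theorem 3.* Rescaling the data and $\lambda$, we may take $\sigma=1$. Put $\Omega=(\|\theta\|^2/d)I$, which satisfies (7). A draw from $N(0,\Omega)$ has a uniform direction and length $\|\theta\|+O_P(d^{-1/4})$. The resulting law of $Z$ is thus within $o(1)$, in total variation, of its average over rotations of $\theta$. The weighted plot and the tests in the theorem are rotation invariant, so we may work with (7).

*(a)* By contiguity, it suffices to work under $H_0$. For finite $\gamma$, apply Lemmas C.2 and C.3.

For $\gamma=\infty$, let $a_\perp=a-(c\cdot a)c$. By (C.1), the weights $v_i$ and the margins are oppositely ordered. Their sample covariance is nonpositive, which says that $a_\perp\cdot u\le0$. Hence $a_\perp^\top ZZ^\top a\le0$.

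Let $\epsilon_N$ be the norm of $d^{-1}ZZ^\top-I$ on $V$, so that $\epsilon_N=O_P(\sqrt{N/d})$. Then

$$
\|a_\perp\|^2=a_\perp\cdot a\le\epsilon_N\|a_\perp\|\|a\|,
$$

and therefore $1-\kappa=O_P(N/d)$.

For sharpness, take $\ell(u)=(1-u)_+^2/2$, so that $\psi(v)=v^2/2-v$ for $v\ge0$. Fix $t<0$. Since $m_2=m_0-tm_1>m_0$, we can choose $k\in(m_0/m_2,1)$. Set

$$
\rho=-1/t,\qquad\nu=\frac{k}{1-k},\qquad A(g)=\frac{(1+\rho g)_+}{1+\nu},\qquad\gamma=k^2m_2 .
$$

Then (C.2) holds, $f=k(g-t)_+$, $\nu=\rho s/\|A\|_2$, and $x(A)>0$. With $\lambda=x(A)/\rho$, the function $A$ solves the limit problem. Thus $\kappa_0=m_1^2/m_2$, which tends to $1/\pi$ as $t\uparrow0$.

*(b)* Identity (1) gives $M^2/d\to\kappa_0$ under $H_0$. Hence (B.1) holds with $\Delta^2=2\kappa_0\tau^2$, and (8) becomes

$$
\tau_F^2=\kappa_0(2-\kappa_0)\tau^2 .
$$

The optimal statistic in Appendix B is $S_0=(\|\theta\|^2/\sqrt{2d})\,T_\sigma+o(1)$, and $T_\sigma$ depends only on the weighted plot.

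Under $H_0$ we have $\hat\sigma^2=1+O_P((Nd)^{-1/2})$, so $T-T_\sigma=o_P(1)$. Contiguity transfers this to the alternatives. The numerical bound follows from (a), because $\kappa(2-\kappa)$ is increasing on $[0,1]$.

*(c)* By contiguity, it suffices to show that, under $H_0$, the permutation distribution converges weakly in probability to $N\{0,\kappa_0(2-\kappa_0)\}$. We may replace $T$ by $T_\sigma$. For independent uniform labelings $y$ and $y'$, the overlap $\varrho=y\cdot y'/N$ tends to zero in probability.

If $\gamma=\infty$, identity (1) gives $T_\sigma=(\|D\|^2-d)/\sqrt{2d}+o_P(1)$. The vectors $D$ for the two labelings have cross-covariance $\varrho I$, so the two statistics have independent normal limits. Hoeffding's criterion (Lehmann and Romano 2005, Theorem 15.2.3) says that such joint convergence implies convergence of the permutation distribution.

Let $\gamma<\infty$, and fix a bounded Lipschitz function $h$. By Lemma C.4, there is $c_1>0$ with $P_0(\|w\|\ge2c_1)\to1$. Take a Lipschitz cutoff $\chi$ that vanishes on $[0,c_1]$ and equals one on $[2c_1,\infty)$. Let $U$ be the average over labelings of $h(T_\sigma)\chi(\|w\|)$. All labelings have the same null law, so it suffices to show that $\operatorname{var}(U\mid\mathcal K)\to0$.

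We have

$$
T_\sigma=\sqrt{d/2}\left\{\frac{(c\cdot Gw)^2}{d\|w\|^2}-\frac{(c\cdot\tilde a)^2}{\|\tilde a\|^2}\right\}.
$$

By Lemma C.4, the derivative of each term of $U$ in a direction $\delta G$ is at most $C(\|\delta G\,w_y\|+\|\delta G^\top\tilde a_y\|)$ in absolute value. Averaging over $y$ and applying the Cauchy–Schwarz inequality gives

$$
\|\nabla U\|_F^2\le C\big(\|\operatorname{ave}_yw_yw_y^\top\|+\|\operatorname{ave}_y\tilde a_y\tilde a_y^\top\|\big).
$$

Bounding operator norms by Frobenius norms, we obtain

$$
\|\nabla U\|_F^4\le C\operatorname{ave}_{y,y'}\{(w_y\cdot w_{y'})^2+(\tilde a_y\cdot\tilde a_{y'})^2\}. \tag{C.6}
$$

Fix $y$ and $y'$, and condition on $\mathcal K$. By (C.4), each inner product in (C.6) has variance $O(1/N)$. Its mean depends only on $\varrho$. That mean is odd in $\varrho$, because reversing all labels reverses $w$ and $a$.

Exchanging $|\varrho|N/2$ pairs of labels changes the overlap from $\varrho$ to $-\varrho$. Lemma C.4 therefore bounds the mean by $C|\varrho|^{1/4}$. Consequently, the right side of (C.6) has expectation tending to zero, and the Poincaré inequality completes the proof. □
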